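\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ind}{\mathbf 1}
\newcommand{\lo}{{\lambda^o}}
\newcommand{\eps}{\varepsilon}

\title[Ergodicity of Markov processes with resetting]{Self-exciting Markov processes with resetting: a necessary and sufficient condition for ergodicity at every threshold}
\author{Claude}
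\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the self-exciting Markov process with threshold resetting proposed by Callegaro, \c{C}etin and D'Auria as a model of cyber attacks. For a mean-reverting intensity and arbitrary independent non-negative jumps, we give a necessary and sufficient condition on the jump laws for the process to be ergodic at every threshold. We also characterise Harris recurrence and exponential ergodicity at every threshold. No moment assumption is needed. For stochastically non-increasing jumps, we identify the critical threshold at which Harris recurrence is lost.
\end{abstract}

\maketitle

\section{Introduction}

Cyber attacks cluster in time, since one intrusion tends to be followed by others \cite{Baldwin}. A firm that responds only when the activity is intense enough goes through cycles of escalation and intervention. Its long-run losses can be computed by averaging over a cycle, provided that the cycles end and have finite mean length.

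Callegaro, \c{C}etin and D'Auria \cite{CCD} model these cycles by a piecewise-deterministic Markov process (PDMP) $Y=(N,\Lambda)$. Here $N$ counts the attacks since the last intervention and $\Lambda$ is their intensity. The intensity reverts to a level $\beta$ at speed $\alpha$, and the $k$th attack of a cycle raises it by a random amount $J_k$. The process is reset when the intensity reaches a threshold $A$. In contrast with a Hawkes process \cite{Hawkes}, the law of $J_k$ may depend on $k$.

The central result of \cite{CCD} (Theorems 3.2 and 4.1 there) is that $Y$ has a unique invariant distribution, whatever the threshold, if the moment generating functions of the jumps satisfy a condition of Cram\'er--Lundberg type. This distribution is then computed and used to optimise over $A$. The condition is offered as a sufficient one. As we explain in Section~\ref{sec:example}, one of its two cases also needs an additional hypothesis, such as uniform integrability. With that hypothesis, the condition excludes every model in which the jumps tend to zero in probability, even along a subsequence.

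Our main contribution is a condition that is necessary and sufficient. Throughout, $\alpha>0$ and the $J_k$ are arbitrary independent non-negative random variables. In Section~\ref{sec:bounds} we define from their laws an exponent $H_n(K,L)$, where $K$ and $L$ are truncation levels. It is the sum of three terms, which account for a single large jump, a burst of attacks, and a long period in which excitation outweighs mean reversion. Theorem~\ref{t:bounds} bounds the probability that a cycle survives $n$ attacks from above and from below by quantities $e^{-H_n(K,L)}$. The levels differ between the two bounds, but no constant factor is lost in the exponent.

In Section~\ref{sec:ergodic} we deduce (Theorem~\ref{t:main}) that $Y$ is ergodic for every $A$ if and only if
\[
\sum_{n\ge1}e^{-H_n(K,L)}<\infty\qquad\text{for all }K,L>0 .
\]
The same theorem gives simpler necessary and sufficient conditions for Harris recurrence and for exponential ergodicity, again at every threshold. The recurrence criterion is the counterpart, under mean reversion, of the three-series test used for $\alpha=0$ in \cite[Theorem 3.1]{CCD}. These two simpler conditions do not involve $\alpha$, whereas ergodicity can depend on it (Example~\ref{ex:alpha}).

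Section~\ref{sec:critical} treats one threshold at a time. For stochastically non-increasing jumps we find the critical threshold for Harris recurrence. For general jumps we locate its distance from $\beta$ up to a factor two in each direction. We also give a sufficient condition for ergodicity in terms of truncated means, with the best possible constant. For instance, deterministic jumps $J_k\sim\vartheta\log\log k/\log k$ give an ergodic process if $A<\beta+\vartheta$, and one that is not Harris recurrent if $A>\beta+\vartheta$. We do not decide what happens at the critical threshold itself.

Apart from \cite{CCD}, the closest results that we know of concern passage times. Our proof compares the intensity with a reflected random walk of the kind introduced by Lindley \cite{Lindley}. For identically distributed increments, Doney and Maller \cite{DM} give criteria for such a walk to cross a curved boundary, and Hansen \cite{Hansen} treats reflection at a general barrier. Denisov, Sakhanenko and Wachtel \cite{DSW} allow non-identical increments, for unreflected walks under the Lindeberg condition. Passage times of shot noise with identically distributed exponential marks are studied in \cite{KS,Bremont}. The factorial weights in our criteria reflect the Poisson-like tails of perpetuities with bounded payments, found by Goldie and Gr\"ubel \cite{GG} and refined in \cite{II}. The reduction of ergodicity to the reset time is taken from \cite{CCD}, which follows Kaspi and Mandelbaum \cite{KM}. Our other tools are Cram\'er's change of measure, the Harris correlation inequality and renewal theory.

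Section~\ref{sec:model} sets up the model, and Sections~\ref{sec:bounds}--\ref{sec:critical} contain the results just described. The longer proofs are collected in the Appendix.

\section{Self-exciting PDMP with resetting: representation along the attack times}\label{sec:model}

Fix $\alpha>0$ and $0<\lo\le\beta$, and let $(J_k)_{k\ge1}$ be independent random variables with values in $[0,\infty)$. This covers the jumps $J_k=\ell(k,Z_k)$ of \cite{CCD}, where the $Z_k$ are i.i.d.\ damages. A \emph{threshold} is a number $A>\beta$.

\begin{definition}
The process $Y=(N,\Lambda)$ with threshold $A$ has state space $S=\{0,1,\dots\}\times[\lo,A)$. Between attacks, $N$ is constant and $d\Lambda_t=\alpha(\beta-\Lambda_t)\,dt$. In state $(n,\lambda)$ an attack occurs at rate $\lambda$, and a fresh copy $J$ of $J_{n+1}$ is drawn. If $\lambda+J<A$, the process moves to $(n+1,\lambda+J)$. Otherwise it is \emph{reset} to $o:=(0,\lo)$.
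\end{definition}

The attack rate is at most $A$, so $Y$ does not explode. We write $\P^y$ for its law when $Y_0=y$, and $(P_t)$ for its semigroup. Let $T_A$ be the time of the first reset, and $\nu_A$ the number of attacks up to and including that reset. Both are infinite if there is no reset.

An \emph{interval} is a non-empty finite set of consecutive positive integers. The letters $I$ and $B$ always denote intervals, and $[n]:=\{1,\dots,n\}$. For a sequence $(x_k)$ and a finite set $D$ of indices, we put $x_D:=\sum_{k\in D}x_k$.

Let $(U_k)$ be standard exponential variables, independent of each other and of $(J_k)$. The first cycle from $(0,\lambda_0)$ can be built from the intensity without resetting, $\Lambda^0$. Its attack times are given by $\tau_0=0$ and $\int_{\tau_{k-1}}^{\tau_k}\Lambda^0_s\,ds=U_k$, and
\begin{equation}\label{e:shot}
\lambda_k:=\Lambda^0_{\tau_k}=\beta+(\lambda_0-\beta)e^{-\alpha\tau_k}+\sum_{i=1}^kJ_ie^{-\alpha(\tau_k-\tau_i)} .
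\end{equation}
Then $\nu_A=\inf\{k:\lambda_k\ge A\}$. To start from $(j,\lambda)$, we use the variables with indices $k>j$ in the same way. Since $\lo\le\Lambda^0<A$ before $T_A$,
\begin{equation}\label{e:gaps}
U_k/A\le\tau_k-\tau_{k-1}\le U_k/\lo,\qquad k\le\nu_A .
\end{equation}
As $U_k$ is independent of $\{\nu_A\ge k\}$, it follows that
\begin{equation}\label{e:wald}
\E^y[\nu_A]/A\le\E^y[T_A]\le\E^y[\nu_A]/\lo,\qquad y\in S .
\end{equation}

\subsection{Motivating example}\label{sec:example}
Put $\varphi_k(s)=\E[e^{sJ_k}]$. Theorem 3.2 of \cite{CCD} states that $T_A$ has finite mean if there is a bounded sequence $r(k)$, of constant sign and bounded away from zero, such that $\sup_k\varphi_k(r(k))<\infty$ and, for all $k\ge0$,
\begin{equation}\label{e:CCD}
\begin{aligned}
\varphi_{k+1}(r(k+1))&\ge1+\alpha r(k)&&\text{if }r>0,\\
\varphi_{k+1}(r(k+1))&\le1+\alpha r(k)&&\text{if }r<0.
\end{aligned}
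\end{equation}
For positive $r$, these inequalities can be met by jumps that are too rare to force a reset. Let the $Z_k$ be integer valued with $\P(Z_k>m)=2^{-m}$ for $m\ge0$. Choose $h$ with $2^h\ge1+\alpha\log2$, and set
\[
\ell(k,z)=2^{-k}+(k+h)\min\{1,(z-k)^+\},\qquad J_k=\ell(k,Z_k).
\]
This function is positive, continuous and non-decreasing in $z$, as \cite{CCD} requires. Moreover, $\varphi_k(\log2)=2^{2^{-k}}(1-2^{-k}+2^h)$, so the hypotheses hold with $r\equiv\log 2$. However, with probability $\prod_k(1-2^{-k})>0$ we have $J_k=2^{-k}$ for all $k$. By \eqref{e:shot}, $\P^o(T_A=\infty)>0$ whenever $A>\beta+1$.

The difficulty is that the jump which crosses the threshold does not have its unconditional law. The conclusion of \cite[Theorem 3.2]{CCD} is correct if $r<0$, or if $r>0$ and the variables $e^{r(k)J_k}$ are uniformly integrable; see Remark~\ref{r:CCD}. The example suggests that an exact criterion should treat large jumps separately and apply generating functions only to truncated ones.

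\subsection{Comparison with a random walk}
We write $\xi_k:=J_k-\alpha U_k$.

\begin{lemma}\label{l:walk}
\begin{enumerate}[(i)]
\item For every $k\ge1$, $\xi_k\le\lambda_k-\lambda_{k-1}$.
\item Let $\lambda_0=\lo$, $\eta\in(0,1)$, $K,x>0$ and $A=x+K+\beta/\eta$. Suppose that $J_k\le K$ for all $k\le n$, and that $J_I-(1-\eta)\alpha U_I<x$ for all $I\subset[n]$. Then $\nu_A>n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrating the flow gives $\lambda_k-\lambda_{k-1}=\xi_k+\alpha\beta(\tau_k-\tau_{k-1})$, which proves (i).

If $\Lambda^0_{\tau_k-}>\beta/\eta$, then $\Lambda^0>\beta/\eta$ on all of $[\tau_{k-1},\tau_k)$, and its derivative there is at most $-(1-\eta)\alpha\Lambda^0$. Hence in every case
\[
\lambda_k\le\max\{\beta/\eta,\ \lambda_{k-1}-(1-\eta)\alpha U_k\}+J_k .
\]
So $w_k:=\lambda_k-K-\beta/\eta$ satisfies $w_0\le0$ and $w_k\le\max\{0,\,w_{k-1}+J_k-(1-\eta)\alpha U_k\}$ for $k\le n$. Iterating gives $w_k<x$ for all $k\le n$.
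\end{proof}

\section{Two-sided bounds for the reset time}\label{sec:bounds}

For $K>0$, let $\P_K$ be the product measure obtained by replacing the law of each $J_k$ with its conditional law given $J_k\le K$. If $\P(J_k\le K)=0$, we use the point mass at $0$. The laws of the $U_k$ are unchanged. For $0\le r<1/\alpha$, put
\begin{equation}\label{e:g}
g_k(r):=-\log\E_K[e^{-r\xi_k}]=\log\frac{1-\alpha r}{\E_K[e^{-rJ_k}]} .
\end{equation}
This function is concave and $g_k(0)=0$. For a vector $\mathbf r=(r_1,\dots,r_n)$, let $V(\mathbf r):=\sum_{k=0}^n|r_{k+1}-r_k|$, where $r_0=r_{n+1}=0$.

\begin{definition}
For $K,L>0$ and $n\ge1$, let
\begin{align*}
a_n(K)&:=-\sum_{k=1}^n\log\P(J_k\le K),\\
b_n(K,L)&:=\sum_{I\subset[n]}\frac{\P_K(J_I>L)}{|I|!},\\
c_n(K,L)&:=\sup_{\mathbf r\in[0,1/\alpha)^n}\Big\{\sum_{k=1}^ng_k(r_k)-L\,V(\mathbf r)\Big\},
\end{align*}
and $H_n(K,L):=a_n(K)+b_n(K,L)+c_n(K,L)\in[0,\infty]$.
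\end{definition}

All three terms are non-negative, and the last two are non-increasing in $L$. The first measures single large jumps. The second measures bursts, with the Poisson weight $1/m!$ for $m$ attacks in quick succession. The third is a cumulative form of the Lundberg condition. Indeed, $g_k(r)\ge0$ is the second line of \eqref{e:CCD} for the truncated jumps and the constant sequence $-r$.

\begin{theorem}\label{t:bounds}
\begin{enumerate}[(i)]
\item For every threshold $A$ and every $K\ge A$, there is an $L>0$ such that
\[
\P^{(0,\lambda)}(\nu_A>n)\le e^{-H_n(K,L)},\qquad n\ge1,\quad\lambda\in[\lo,A).
\]
\item For all $K,L>0$, there is a threshold $A$ such that
\[
\P^{o}(\nu_A>n)\ge e^{-H_n(K,L)},\qquad n\ge1 .
\]
\end{enumerate}
The numbers $L$ in (i) and $A$ in (ii) can be chosen independently of the jump laws.
\end{theorem}

\begin{proof}
See Appendices~\ref{a:upper} and~\ref{a:lower}.
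\end{proof}

The upper bound extends to all initial states.

\begin{corollary}\label{c:start}
For every threshold $A$ there are $K,L>0$ with the following property. For each $y=(j,\lambda)\in S$ there is $C_y<\infty$ such that $\P^y(\nu_A>n)\le C_ye^{-H_{n+j}(K,L)}$ for all large $n$.
\end{corollary}

\begin{proof}
If $\P(J_k\le A)=0$ for infinitely many $k$, the left-hand side vanishes for large $n$. Otherwise choose $K\ge A$ with $\P(J_k\le K)>0$ for all $k$, and apply Theorem~\ref{t:bounds}(i) to $(J_{j+k})_{k\ge1}$.

Deleting the first $j$ jumps lowers $a_{n+j}$ by $a_j<\infty$, and lowers $b_{n+j}$ by at most $j(e-1)$. It lowers $c_{n+j}$ by at most $jK/\alpha$, because $g_k\le K/\alpha$ and deleting the first $j$ coordinates of $\mathbf r$ does not increase $V(\mathbf r)$.
\end{proof}

The next two lemmas relate $b_n$ and $c_n$ to the truncated means.

\begin{lemma}\label{l:dense}
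Let $K,L,\eps>0$. There are $m_1,\kappa>0$, depending only on $K,L,\eps$, such that
\[
\sum_{I\subset B}\frac{\P_K(J_I>L)}{|I|!}\ge\kappa|B|
\]
whenever $|B|\ge m_1$ and $\E_K[J_B]\ge\eps|B|$.
\end{lemma}

\begin{proof}
Under $\P_K$ the variance of $J_I$ is at most $K^2|I|$. By Chebyshev's inequality, we can fix $m$ such that $|I|=m$ and $\E_K[J_I]\ge\eps m/2$ imply $\P_K(J_I>L)\ge1/2$. Cut $B$ into intervals of length $m$ and a shorter remainder. If $q$ of these intervals have mean at least $\eps m/2$, then $\eps|B|\le(q+1)Km+\eps|B|/2$. Thus $q\ge\eps|B|/(4Km)$ once $|B|\ge m_1:=4Km/\eps$. Each of the $q$ intervals contributes at least $1/(2\,m!)$ to the sum.
\end{proof}

\begin{lemma}\label{l:c}
We have $b_n(K,L)\le e\,\E_K[J_{[n]}]/L$ and $c_n(K,L)\le\E_K[J_{[n]}]/\alpha$. If $\E_K[J_I]\le\alpha|I|+L$ for all $I\subset[n]$, then $c_n(K,L)=0$.
\end{lemma}

\begin{proof}
The first bound follows from Markov's inequality and
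\begin{equation}\label{e:count}
\sum_{I\ni k}\frac1{|I|!}\le\sum_{m\ge1}\frac m{m!}=e .
\end{equation}
By concavity, $g_k(r)\le r(\E_K[J_k]-\alpha)$, which gives the second bound. For the last claim, let $q(u)$ be the number of maximal intervals in $\{k:r_k>u\}$. Then
\[
\sum_{k=1}^ng_k(r_k)\le\int_0^\infty\sum_{k:\,r_k>u}(\E_K[J_k]-\alpha)\,du\le L\int_0^\infty q(u)\,du=\frac L2V(\mathbf r).\qedhere
\]
\end{proof}

\section{Stationary measures and ergodicity}\label{sec:ergodic}

Recall that $Y$ is \emph{Harris recurrent} if there is a non-zero $\sigma$-finite measure such that, from every initial state, $Y$ almost surely spends infinite time in each set of positive measure. We call $Y$ \emph{ergodic} if it has an invariant probability $\Pi$ and $\|P_t(y,\cdot)-\Pi\|_{TV}\to0$ for all $y\in S$. The invariant probability is then unique. We call $Y$ \emph{exponentially ergodic} if there is $\gamma>0$ such that this distance is $O(e^{-\gamma t})$ for each $y$.

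\begin{theorem}\label{t:main}
Let $\alpha>0$ and $0<\lo\le\beta$, and let the $J_k$ be independent and non-negative.
\begin{enumerate}[(i)]
\item $Y$ is Harris recurrent for every threshold if and only if
\begin{equation}\label{e:rec}
\sum_I\frac{\P(J_I>L)}{|I|!}=\infty\qquad\text{for all }L>0,
\end{equation}
where the sum runs over all intervals.
\item The following statements are equivalent:
\begin{enumerate}[(a)]
\item $\E^y[T_A]<\infty$ for every threshold $A$ and every $y\in S$;
\item $Y$ is ergodic for every threshold;
\item $Y$ has an invariant probability for every threshold;
\item $\sum_{n\ge1}e^{-H_n(K,L)}<\infty$ for all $K,L>0$.
\end{enumerate}
\item $Y$ is exponentially ergodic for every threshold if and only if
\begin{equation}\label{e:exp}
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\log\E[e^{-J_k};J_k\le K]<0\qquad\text{for all }K>0 .
\end{equation}
\end{enumerate}
\end{theorem}

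We first record what regeneration gives at a fixed threshold. The argument is standard; compare \cite[Theorem 4.1]{CCD}.

\begin{proposition}\label{p:regen}
Fix a threshold $A$.
\begin{enumerate}[(i)]
\item $Y$ is Harris recurrent if and only if $\P^y(\nu_A<\infty)=1$ for all $y$.
\item $Y$ has an invariant probability if and only if $\E^o[\nu_A]<\infty$. If in addition $Y$ is Harris recurrent, then it is ergodic, and
\begin{equation}\label{e:marginal}
\frac{\P^o(\nu_A>n)}{A\,\E^o[T_A]}\le\Pi(N=n)\le\frac{\P^o(\nu_A>n)}{\lo\,\E^o[T_A]},\qquad n\ge0.
\end{equation}
\item If there is $\gamma>0$ with $\P^y(\nu_A>n)=O(e^{-\gamma n})$ for each $y$, then $Y$ is exponentially ergodic. If $Y$ is exponentially ergodic, then $\P^o(\nu_A>n)$ decays exponentially.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If a reset is certain from every state, it is followed by infinitely many i.i.d.\ cycles. Then $Y$ spends infinite time in every set charged by the measure $\E^o\int_0^{T_A}\ind\{Y_t\in\cdot\}\,dt$. Conversely, a Harris recurrent process spends infinite time in some set $\{N=n\}$, while $N_t\to\infty$ on $\{\nu_A=\infty\}$.

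(ii) By \eqref{e:wald}, $\E^o[\nu_A]$ and $\E^o[T_A]$ are finite together. Suppose they are infinite. Then, from any state, the number of resets up to time $t$ is almost surely $o(t)$. The time spent in $\{N\le n\}$ during one cycle has mean at most $(n+1)/\lo$. Hence the fraction of time spent in this set tends to zero almost surely. An invariant probability would give mass zero to $\{N\le n\}$ for all $n$, which is impossible.

If they are finite, the cycle formula gives the invariant probability
\[
\Pi=\frac1{\E^o[T_A]}\,\E^o\int_0^{T_A}\ind\{Y_t\in\cdot\}\,dt,
\]
and \eqref{e:marginal} follows from \eqref{e:gaps}. The cycle length has a density, because the attack rate is bounded. A regenerative process with finite delay, whose cycle length has a density and a finite mean, converges in total variation to the law given by the cycle formula \cite[Corollary VI.1.4]{Asmussen}.

(iii) By \eqref{e:gaps}, $\P^y(T_A>t)\le\P^y(\nu_A>n)+\P(U_{[n]}>\lo t)$. Taking $n=\lfloor\lo t/2\rfloor$ shows that $T_A$ has an exponential tail, with a rate that does not depend on $y$. For a cycle length with a density and an exponential moment, the renewal measure differs on $[t,\infty)$ from $ds/\E^o[T_A]$ by a signed measure whose total variation is exponentially small in $t$ \cite[Theorem VII.2.10]{Asmussen}. Now $P_t(o,D)$ is the convolution of the renewal measure with the function $s\mapsto\P^o(Y_s\in D,\,T_A>s)$, which is at most $\P^o(T_A>s)$. So $P_t(o,D)\to\Pi(D)$ exponentially fast, uniformly in $D$. Conditioning on the first reset extends this to every $y$.

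For the converse, take $t=n/(2A)$. Under $\P^o$, $N_t$ is dominated by a Poisson variable of mean $n/2$. Thus $\Pi(N=n)\le\P^o(N_t=n)+\|P_t(o,\cdot)-\Pi\|_{TV}$ decays exponentially, and \eqref{e:marginal} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(i) We have $\P(J_I>L)\le\P_K(J_I>L)+\sum_{k\in I}\P(J_k>K)$. By \eqref{e:count},
\[
\sum_{I\subset[n]}\frac{\P(J_I>L)}{|I|!}\le b_n(K,L)+e\,a_n(K).
\]
So \eqref{e:rec} implies $H_n(K,L)\to\infty$ for all $K,L$. Harris recurrence follows from Corollary~\ref{c:start} and Proposition~\ref{p:regen}(i).

Suppose that the series in \eqref{e:rec} converges for some $L$. Then $\sum_k\P(J_k>L)<\infty$, so $a_n(K)$ is bounded in $n$ for some $K\ge L$. Truncation makes the jumps stochastically smaller, so $b_n(K,L)$ is bounded too. By Lemma~\ref{l:dense}, the intervals $B$ with $\E_K[J_B]\ge\alpha|B|$ have bounded length. Hence there is $L'\ge L$ with $\E_K[J_I]\le\alpha|I|+L'$ for all $I$, and $c_n(K,L')=0$ by Lemma~\ref{l:c}. Thus $H_n(K,L')$ is bounded, and Theorem~\ref{t:bounds}(ii) gives a threshold with $\P^o(\nu_A=\infty)>0$.

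(ii) Corollary~\ref{c:start} and \eqref{e:wald} show that (d) implies (a). By Proposition~\ref{p:regen}, (a) implies (b), and (b) clearly implies (c). If (c) holds, then $\sum_n\P^o(\nu_A>n)<\infty$ for every $A$ by Proposition~\ref{p:regen}(ii). Theorem~\ref{t:bounds}(ii) then gives (d).

(iii) By Corollary~\ref{c:start}, Theorem~\ref{t:bounds}(ii) and Proposition~\ref{p:regen}(iii), exponential ergodicity for every threshold is equivalent to $\liminf_nH_n(K,L)/n>0$ for all $K,L$. By Lemmas~\ref{l:dense} and~\ref{l:c}, this holds if and only if
\[
\liminf_{n\to\infty}\frac{a_n(K)+\E_K[J_{[n]}]}n>0\qquad\text{for all }K .
\]
The sum in \eqref{e:exp} equals $-a_n(K)+\sum_{k\le n}\log\E_K[e^{-J_k}]$. By convexity,
\[
\frac{1-e^{-K}}K\,\E_K[J_k]\le-\log\E_K[e^{-J_k}]\le\E_K[J_k],
\]
so the two conditions agree.
\end{proof}

\begin{remark}\label{r:CCD}
Assume the condition of \cite{CCD} recalled in Section~\ref{sec:example}. If $r>0$, assume also that the variables $e^{r(k)J_k}$ are uniformly integrable. If $J_k\to0$ in probability along a subsequence, then $\varphi_k(r(k))\to1$ along it, contrary to \eqref{e:CCD}. Hence $\limsup_k\E[e^{-J_k}]<1$, and \eqref{e:exp} holds. These models are therefore exponentially ergodic at every threshold.

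The invariant densities in \cite[Section 4]{CCD} are derived under the assumption that a reset is certain from every state. Theorem~\ref{t:main}(i) determines when this holds for all thresholds, and part (ii) determines when the invariant measures can all be normalised.
\end{remark}

\begin{remark}
Suppose that $\E[J_k]\le\alpha$ for all large $k$, or that $J_k\to0$ in probability. For each $K$ we then have $\E_K[J_k]\le\alpha$ for all large $k$. By Lemma~\ref{l:c}, $c_n(K,L)=0$ for all $n$ once $L$ is large. By monotonicity in $L$, condition (d) reduces to $\sum_ne^{-a_n(K)-b_n(K,L)}<\infty$ for all $K,L$.
\end{remark}

In general the third term cannot be dropped.

\begin{example}\label{ex:alpha}
Let $n_j=\lfloor e^{j^2/2}\rfloor$. Put $J_k=1$ if $n_j<k\le n_j+j$ for some $j\ge1$, and $J_k=0$ otherwise. The first $n$ jumps include $(1+o(1))\log n$ ones, arranged in $O(\sqrt{\log n})$ runs. Condition \eqref{e:rec} holds and \eqref{e:exp} fails.

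If $K<1$, then $a_n(K)=\infty$ for $n\ge2$. If $K\ge1$, then $a_n(K)=0$ and
\[
\frac{1+o(1)}{(\lfloor L\rfloor+1)!}\le\frac{b_n(K,L)}{\log n}\le(1+o(1))\sum_{m>L}\frac m{m!} .
\]
The lower bound counts the intervals of length $\lfloor L\rfloor+1$ inside the runs. The upper bound counts all intervals longer than $L$ that meet a run. Furthermore,
\[
\frac{c_n(K,L)}{\log n}\to\gamma(\alpha):=\max_{0\le r<1/\alpha}\{r+\log(1-\alpha r)\}.
\]
Indeed, $g_k\le\gamma(\alpha)$ on the runs and $g_k\le0$ elsewhere. Using the maximiser on the runs and $0$ elsewhere attains these values, with $V(\mathbf r)=O(\sqrt{\log n})$.

Condition (d) therefore holds exactly when $\gamma(\alpha)\ge1$. So $Y$ is ergodic for every threshold if and only if $\alpha\le\alpha_*$, where $\alpha_*\approx0.318$ is the root in $(0,1)$ of $1/\alpha+\log\alpha=2$.
\end{example}

\begin{remark}
The case $\alpha=0$ is elementary. Proposition~\ref{p:regen} remains valid, and $\lambda_n=\lo+J_{[n]}$ under $\P^o$. Thus an invariant probability exists if and only if $\sum_n\P(J_{[n]}<A-\lo)<\infty$.
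\end{remark}

\section{An explicit critical threshold}\label{sec:critical}

When \eqref{e:rec} fails, a firm that sets its threshold too high may never intervene. We now quantify how high this is. For $u,d>0$, put
\[
\Sigma_n(u,d):=\sum_{I\subset[n]}\frac{u^{|I|}}{|I|!}\,\P(J_I>d),\qquad\Sigma(u,d):=\lim_{n\to\infty}\Sigma_n(u,d).
\]

\begin{proposition}\label{p:fixed}
Fix a threshold $A$.
\begin{enumerate}[(i)]
\item If $d>A-\beta$, there are $u>0$ and finite constants $C_y$ such that $\P^y(\nu_A>n)\le C_ye^{-\Sigma_n(u,d)}$ for all $n$ and $y$.
\item If $0<d<A-\beta$ and $\Sigma(u,d)<\infty$ for all $u$, then $Y$ is not Harris recurrent. If moreover $\P(J_k<A-\beta)>0$ for all $k$, then $\P^o(T_A=\infty)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{a:fixed}.
\end{proof}

\begin{theorem}\label{t:critical}
Let $d_*:=\inf\{d>0:\Sigma(1,d)<\infty\}\in[0,\infty]$.
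\begin{enumerate}[(i)]
\item $Y$ is Harris recurrent if $A<\beta+d_*/2$, and is not if $A>\beta+2d_*$.
\item Suppose that the $J_k$ are stochastically non-increasing in $k$. Then $Y$ is Harris recurrent if $A<\beta+d_*$, and is not if $A>\beta+d_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
We claim that
\begin{equation}\label{e:chi}
\Sigma(u,d)<\infty\text{ for some }u\quad\Longrightarrow\quad\Sigma(v,\chi d)<\infty\text{ for all }v,
\end{equation}
with $\chi=2$ in general, and with $\chi=q/(q-1)$ for every integer $q\ge2$ in case (ii).

An interval of length $m$ is covered by its initial and final segments of length $h=\lceil m/2\rceil$. Therefore, with $q=\chi=2$,
\begin{equation}\label{e:shorter}
\sum_{|I|=m}\P(J_I>\chi d)\le q\sum_{|I|=h}\P(J_I>d)\le q\,h!\,u^{-h}\,\Sigma(u,d).
\end{equation}
In case (ii), fix $q$ disjoint subsets of $I$, each of size $\lfloor m/q\rfloor$. If $J_I>qd/(q-1)$, then removing the subset with the smallest sum leaves a sum larger than $d$. For each fixed subset, the remaining sum is stochastically dominated by the sum over the first $h=m-\lfloor m/q\rfloor$ indices of $I$. So \eqref{e:shorter} holds with this $h$ and $\chi=q/(q-1)$. In both cases $h/m$ has a limit smaller than $1$, so $\sum_mv^mu^{-h}h!/m!<\infty$. This proves \eqref{e:chi}.

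If $\chi(A-\beta)<d_*$, choose $d>A-\beta$ with $\chi d<d_*$. By \eqref{e:chi}, $\Sigma(u,d)=\infty$ for all $u$, and Proposition~\ref{p:fixed}(i) gives Harris recurrence. If $A-\beta>\chi d_*$, choose $d>d_*$ with $\chi d<A-\beta$. Then apply \eqref{e:chi} and Proposition~\ref{p:fixed}(ii) at the level $\chi d$. In case (ii), $\chi$ can be taken arbitrarily close to $1$.
\end{proof}

The next result gives a sufficient condition for ergodicity that uses only truncated means and needs no monotonicity.

\begin{theorem}\label{t:means}
Let
\[
\vartheta:=\sup_{K>0}\ \liminf_{n\to\infty}\frac{\log n}{n\log\log n}\sum_{k=1}^n\E[J_k\wedge K].
\]
Then $Y$ is ergodic for every threshold $A<\beta+\vartheta$. This range is best possible: if the jumps are deterministic and $J_k\sim\vartheta\log\log k/\log k$ with $0<\vartheta<\infty$, then $Y$ is not Harris recurrent for any $A>\beta+\vartheta$.
\end{theorem}

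\begin{proof}
Choose $A-\beta<d<d_1<d_2<\vartheta$. There are $K>0$ and $\eps\in(0,1)$ such that, with $m=\lfloor(1-\eps)\log n/\log\log n\rfloor$, we have $\sum_{k\le n}\E[J_k\wedge K]\ge d_2n/m$ for all large $n$.

Cut $[n]$ into intervals of length $m$ and a shorter remainder. Let $q$ be the number of these intervals for which $X_I:=\sum_{k\in I}(J_k\wedge K)$ has mean at least $d_1$. Then $d_2n/m\le(q+1)Km+d_1n/m$, so $q\ge n^{1-o(1)}$. Since $\E[X_I^2]\le\E[X_I]^2+K\E[X_I]$, the Paley--Zygmund inequality gives, for each such interval,
\[
\P(J_I>d)\ge\frac{(1-d/d_1)^2}{1+K/d_1}.
\]
Also $u^m/m!=n^{-1+\eps+o(1)}$ for each $u>0$. Hence $\Sigma_n(u,d)\ge n^{\eps-o(1)}$. Ergodicity follows from Propositions~\ref{p:fixed}(i) and~\ref{p:regen}.

For the deterministic jumps, the formula in the statement returns the given value of $\vartheta$. Take $\vartheta<d<A-\beta$ and $\eps>0$ with $(1+\eps)\vartheta<d$. For large $k$, an interval with left endpoint $k$ and $J_I>d$ has length at least $m_k:=\lceil(1+\eps)\log k/\log\log k\rceil$. These intervals contribute at most $e^uu^{m_k}/m_k!=k^{-1-\eps+o(1)}$ to $\Sigma(u,d)$. So $\Sigma(u,d)<\infty$ for all $u$, and Proposition~\ref{p:fixed}(ii) applies.
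\end{proof}

\begin{example}
Section 5 of \cite{CCD} treats exponential jumps with a constant rate. Suppose instead that $J_k$ is exponential with rate $\theta_k\sim\theta\log k$, where $\theta>0$.

If $d<1/\theta$, the intervals of length one already give $\Sigma_n(u,d)\ge n^{1-\theta d-o(1)}$. If $d>1/\theta$, choose $\eps\in(0,1)$ with $p:=(1-\eps)^2\theta d>1$. For an interval with large left endpoint $k$, Chernoff's bound with parameter $(1-\eps)^2\theta\log k$ gives $\P(J_I>d)\le\eps^{-|I|}k^{-p}$. Hence $\Sigma(u,d)<\infty$ for all $u$.

By Propositions~\ref{p:fixed} and~\ref{p:regen}, $Y$ is ergodic for $A<\beta+1/\theta$ and has no invariant probability for $A>\beta+1/\theta$.
\end{example}

\appendix
\section{Proofs}

\subsection{Preliminaries}

\begin{lemma}\label{l:avoid}
Let $(F_I)$ be events indexed by a finite family of intervals. Suppose that events indexed by pairwise disjoint intervals are mutually independent. Then
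\[
\P(\text{no }F_I\text{ occurs})\le\exp\Big(-\sum_I4^{-|I|}\,\P(F_I)\Big).
\]
\end{lemma}

\begin{proof}
The intervals of length $m$ whose left endpoint is congruent to $i$ modulo $m$ are disjoint. So $-\log\P(\text{no }F_I\text{ occurs})$ is at least the sum of $\P(F_I)$ over this class. Average these inequalities over $m\ge1$ and $0\le i<m$ with the weights $2^{-m}/m\ge4^{-m}$, which sum to one.
\end{proof}

Call a positive sequence $w$ a \emph{factorial weight} if $-\log w(m)/(m\log m)$ has a limit in $(0,\infty)$. The next lemma shows that raising the level compensates for any change of factorial weight and for any constant factor.

\begin{lemma}\label{l:weights}
Let $w,w'$ be factorial weights and let $K,L,\delta>0$. There is $L_0$, depending only on these data, such that for all $L'\ge L_0$ and all $n$,
\[
\sum_{I\subset[n]}w'(|I|)\,\P_K(J_I>L')\le\delta\sum_{I\subset[n]}w(|I|)\,\P_K(J_I>L).
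\]
\end{lemma}

\begin{proof}
Let $W$ be the sum on the right. Choose an integer $p$ so large that $\sum_mw'(m)/w(\lceil m/p\rceil)<\infty$. An interval $I$ of length $m$ is covered by $p$ subintervals of length $h=\lceil m/p\rceil$, whose positions within $I$ depend only on $m$ and $p$. If $J_I>L'\ge pL$, one of them has sum larger than $L$. Summing over intervals in $[n]$, we get
\[
\sum_{|I|=m}\P_K(J_I>L')\le p\sum_{|I|=h}\P_K(J_I>L)\le\frac{pW}{w(h)} .
\]
The left-hand side vanishes unless $m>L'/K$. It remains to take $L'$ so large that $p\sum_{m>L'/K}w'(m)/w(\lceil m/p\rceil)\le\delta$.
\end{proof}

Both parts of Theorem~\ref{t:bounds} use the same change of measure. Given $\mathbf r\in[0,1/\alpha)^n$, define $\Q$ by
\begin{equation}\label{e:tilt}
\frac{d\Q}{d\P_K}=R:=\exp\Big(\sum_{k=1}^n\big(g_k(r_k)-r_k\xi_k\big)\Big).
\end{equation}
Under $\Q$ all the variables $J_k,U_k$ remain independent, and the following facts hold for $k\le n$.
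\begin{itemize}
\item $U_k$ is exponential with rate $1-\alpha r_k$.
\item The law of $J_k$ has a non-increasing density with respect to its $\P_K$-law, and this density is at least $e^{-K/\alpha}$. In particular, $\Q(J_I>z)\le\P_K(J_I>z)$ for all $z$.
\item $\E_\Q[\xi_k]=g_k'(r_k)$ and $\operatorname{Var}_\Q(\xi_k)=-g_k''(r_k)$.
\end{itemize}
Define $\rho\in(0,1/\alpha)$ by $\alpha/(1-\alpha\rho)=K+\alpha$. These facts give
\begin{equation}\label{e:gbounds}
g_k'(r)\le-\alpha\ \text{ for }r\ge\rho,\qquad0\le-g_k''(r)\le K^2+\frac{\alpha^2}{(1-\alpha r)^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{t:bounds}(i)}\label{a:upper}
Since $K\ge A$, the event $\{\nu_A>n\}$ forces $J_k\le K$ for all $k\le n$. Hence
\begin{equation}\label{e:cond}
\P^{(0,\lambda)}(\nu_A>n)=e^{-a_n(K)}\,\P_K(\nu_A>n).
\end{equation}
Replacing each $r_k$ by $r_k\wedge\rho$ does not increase $V(\mathbf r)$. By \eqref{e:gbounds}, it does not decrease $g_k(r_k)$. So the supremum defining $c_n$ may be restricted to $[0,\rho]^n$. Fix $\mathbf r$ in this set.

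On $\{\nu_A>n\}$ we have $0<\lambda_k<A$ for $0\le k\le n$. Lemma~\ref{l:walk}(i) and summation by parts give
\[
\sum_{k=1}^nr_k\xi_k\le\sum_{k=1}^nr_k(\lambda_k-\lambda_{k-1})=\sum_{k=0}^n\lambda_k(r_k-r_{k+1})\le A\,V(\mathbf r).
\]
By \eqref{e:tilt},
\begin{equation}\label{e:up1}
\P_K(\nu_A>n)\le\exp\Big(A\,V(\mathbf r)-\sum_{k=1}^ng_k(r_k)\Big)\,\Q(\nu_A>n).
\end{equation}

For $I\subset[n]$, let $F_I=\{J_I>A+\alpha,\ U_I\le1\}$. On $F_I$ we have $\xi_I>A$, so $\nu_A\le n$ by Lemma~\ref{l:walk}(i). Let $m=|I|$. The simplex $\{U_I\le1\}$ has volume $1/m!$, and on it the $\Q$-density of $(U_k)_{k\in I}$ is at least $(1-\alpha\rho)^me^{-1}$. Therefore
\[
4^{-m}\Q(F_I)\ge w(m)\,\P_K(J_I>A+\alpha),\qquad w(m):=\frac1{e\,m!}\Big(\frac{(1-\alpha\rho)e^{-K/\alpha}}4\Big)^m .
\]
Both $w$ and $1/m!$ are factorial weights. By Lemma~\ref{l:weights} with $\delta=1$, there is $L\ge A$, depending only on $\alpha,A,K$, such that $\sum_{I\subset[n]}4^{-|I|}\Q(F_I)\ge b_n(K,L)$. Lemma~\ref{l:avoid}, applied under $\Q$, yields $\Q(\nu_A>n)\le e^{-b_n(K,L)}$.

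Insert this in \eqref{e:up1}, use $A\le L$, and optimise over $\mathbf r$. Together with \eqref{e:cond}, this proves the claim.\qed

\subsection{Proof of Theorem~\ref{t:bounds}(ii)}\label{a:lower}
Fix $K,L$ and $n$, and write $b=b_n(K,L)$ and $c=c_n(K,L)$. The process starts from $o$. Since $\P^o(\nu_A>n)\ge e^{-a_n(K)}\P_K(\nu_A>n)$, it is enough to prove
\begin{equation}\label{e:goal}
\P_K(\nu_A>n)\ge e^{-b-c}.
\end{equation}
All constants chosen below depend only on $\alpha,K,L$, except that $A$ also depends on $\beta$.

\medskip
\noindent\emph{Step 1: a tilt with negative drift.}
Let $m_1,\kappa$ be the constants of Lemma~\ref{l:dense} for $K$, $L$ and $\alpha/2$. Choose $\eps\in(0,\alpha/2)$ and an integer $M\ge m_1$ such that
\begin{equation}\label{e:choice}
2\rho\,(\eps+L/M)\le\kappa/2 .
\end{equation}
Cut $[n]$ into consecutive \emph{blocks} of length $M$, followed by a remainder of length less than $M$. For a block $B$, put $g_B=\sum_{k\in B}g_k$ and
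\[
r(B):=\min\{r\ge0:g_B'(r)\le-\eps M\}.
\]
By \eqref{e:gbounds}, $r(B)\le\rho$. Set $r_k=r(B)$ for $k\in B$ and $r_k=0$ on the remainder, and define $\Q$ by \eqref{e:tilt}. Then $\E_\Q[\xi_B]\le-\eps M$ for every block.

Call $B$ \emph{active} if $r(B)>0$, and let $q$ be the number of active blocks. An active block satisfies $g_B'(r(B))=-\eps M$ and
\[
\E_K[J_B]=g_B'(0)+\alpha M>(\alpha-\eps)M>\alpha M/2 .
\]
Lemma~\ref{l:dense} therefore gives $\kappa qM\le b$. Also $V(\mathbf r)\le2\rho q$, so the definition of $c$ gives $\sum_kg_k(r_k)\le c+2L\rho q$.

\medskip
\noindent\emph{Step 2: the cost of the tilt.}
By the bound on $g_k''$ in \eqref{e:gbounds}, there is a constant $t>0$ such that $(1+t)\rho<1/\alpha$ and $g_B'\ge-2\eps M$ on $[r(B),(1+t)r(B)]$ for every active block. Then
\begin{align*}
\frac1t\log\E_K[R^{1+t}]
&=\sum_{B\text{ active}}\Big(g_B(r(B))+\frac{g_B(r(B))-g_B((1+t)r(B))}t\Big)\\
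&\le c+2L\rho q+2\eps M\rho q\ \le\ c+b/2,
\end{align*}
where the last step uses \eqref{e:choice} and $\kappa qM\le b$. By H\"older's inequality, every event $F$ satisfies $\Q(F)\le\E_K[R^{1+t}]^{1/(1+t)}\,\P_K(F)^{t/(1+t)}$. Hence
\[
\P_K(\nu_A>n)\ge\Q(\nu_A>n)^{1+1/t}\,e^{-c-b/2}.
\]
Put $\delta=t/(8(1+t))$. To obtain \eqref{e:goal}, it remains to find $A$ such that
\begin{equation}\label{e:goal2}
\Q(\nu_A>n)\ge e^{-4\delta b}.
\end{equation}

\medskip
\noindent\emph{Step 3: reduction to a sum over intervals.}
Let $\eta=\eps/(2(K+\alpha))$, $\alpha'=(1-\eta)\alpha$ and $\zeta_k=J_k-\alpha'U_k$. Since $\alpha\E_\Q[U_k]\le K+\alpha$, we have $\E_\Q[\zeta_B]\le-\eps M/2$ for each block. An interval $I\subset[n]$ consists of whole blocks and at most $2M$ other indices, and $\zeta_k\le K$. So
\[
\E_\Q[\zeta_I]\le-\eps|I|/2+M(2K+\eps).
\]
For $s\ge0$, the second derivative of $s\mapsto\log\E_\Q[e^{s\zeta_k}]$ is the variance of $\zeta_k$ under a further tilt. Under that tilt $J_k$ and $U_k$ are independent, $J_k\in[0,K]$, and $U_k$ is exponential with rate at least $1-\alpha\rho$. The variance is thus at most $v:=K^2+(K+\alpha)^2$. Take $s=\eps/(2v)$, $\gamma=s\eps/4$ and $C=e^{sM(2K+\eps)}$. Taylor's formula gives
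\begin{equation}\label{e:mgf}
\E_\Q[e^{s\zeta_I}]\le Ce^{-\gamma|I|},\qquad I\subset[n].
\end{equation}

Let $x>0$ be a large constant, and put $A=x+K+\beta/\eta$ and $F_I=\{\zeta_I\ge x\}$. By \eqref{e:mgf}, $\Q(F_I)\le Ce^{-sx}\le1/2$ if $x$ is large. The complements of the $F_I$ are increasing events in the independent variables $-J_k$ and $U_k$. For such events, the probability of the intersection is at least the product of the probabilities \cite{Harris,EPW}. By Lemma~\ref{l:walk}(ii),
\[
\Q(\nu_A>n)\ge\prod_{I\subset[n]}\big(1-\Q(F_I)\big)\ge\exp\Big(-2\sum_{I\subset[n]}\Q(F_I)\Big).
\]
So \eqref{e:goal2} follows if $\sum_{I\subset[n]}\Q(F_I)\le2\delta b$.

\medskip
\noindent\emph{Step 4: the bound on the sum.}
Write $m=|I|$. On $F_I$ we have $J_I>x$ almost surely, so only lengths $m>x/K$ contribute. We split $F_I$ according to the size of $U_I$.

The $\Q$-density of each $U_k$ is at most one, so $\Q(U_I\le\sqrt m)\le m^{m/2}/m!$. This bound is a factorial weight. By Lemma~\ref{l:weights}, for large $x$,
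\begin{equation}\label{e:fast}
\sum_{I\subset[n]}\Q\big(F_I,\ U_I\le\sqrt{|I|}\big)\le\sum_{I\subset[n]}\frac{|I|^{|I|/2}}{|I|!}\,\P_K(J_I>x)\le\delta b .
\end{equation}

On $F_I\cap\{U_I>\sqrt m\}$ we have $J_I>\alpha'\sqrt m$. Put $p_m=\lfloor\alpha'\sqrt m/L\rfloor$, which is at least $1$ for all $m>x/K$ if $x$ is large. Put also $h_m=\lceil m/p_m\rceil=O(\sqrt m)$. Cover $I$ by $p_m$ subintervals of length $h_m$, as in the proof of Lemma~\ref{l:weights}. One of them, say $I'$, has $J_{I'}>L$. Since $\zeta_I\ge0$, we also have $\zeta_{I\setminus I'}\ge-Kh_m$.

The set $I\setminus I'$ is a union of at most two intervals. For each fixed $I'$, independence and \eqref{e:mgf} give
\[
\Q\big(J_{I'}>L,\ \zeta_{I\setminus I'}\ge-Kh_m\big)\le\P_K(J_{I'}>L)\,C^2e^{sKh_m-\gamma(m-h_m)} .
\]
The sum of $\P_K(J_{I'}>L)$ over all $I'\subset[n]$ of length $h_m$ is at most $h_m!\,b$. Hence
\begin{equation}\label{e:slow}
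\sum_{I\subset[n]}\Q\big(F_I,\ U_I>\sqrt{|I|}\big)\le b\sum_{m>x/K}C^2\,p_m\,h_m!\,e^{sKh_m-\gamma(m-h_m)} .
\end{equation}
The terms of the last series are $\exp(-\gamma m+O(\sqrt m\log m))$, so its sum is at most $\delta$ for large $x$. Adding \eqref{e:fast} and \eqref{e:slow} gives the required bound.\qed

\subsection{Proof of Proposition~\ref{p:fixed}}\label{a:fixed}
(i) Let $y=(j,\lambda)$, and number the attacks $j+1,j+2,\dots$. Choose $\eps\in(0,1)$ and $t_0>0$ such that
\[
\beta-\beta e^{-\alpha t_0}+d\,e^{-\alpha\eps/\lo}\ge A .
\]
Let $\sigma=\min\{k>j:U_{j+1}+\dots+U_k\ge At_0\}$ and $F_I=\{J_I>d,\ U_I\le\eps\}$.

Suppose that $F_I$ occurs for some $I\subset(\sigma,n]$, and that no reset precedes the last attack of $I$. By \eqref{e:gaps}, this attack takes place after time $t_0$, and all attacks of $I$ fall within a period of length $\eps/\lo$. By \eqref{e:shot}, the intensity then reaches $A$. So any such $F_I$ forces $\nu_A\le n$.

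Given $\sigma$, the variables with indices larger than $\sigma$ have their original law. Put $u=\eps/(4e)$. Then $4^{-|I|}\P(U_I\le\eps)\ge u^{|I|}/|I|!$. The intervals with left endpoint at most $\sigma$ contribute at most $\sigma(e^u-1)\le\sigma$ to $\Sigma_n(u,d)$. Lemma~\ref{l:avoid} therefore gives
\[
\P^y(\nu_A>n\mid\sigma)\le e^{\sigma-\Sigma_n(u,d)} .
\]
Since $\sigma-j-1$ is a Poisson variable, $C_y:=\E[e^\sigma]$ is finite.

\medskip
(ii) Put $\Gamma_k=U_{[k]}$, $\omega=\alpha/A$ and
\[
W^j_k:=\sum_{j<i\le k}J_i\,e^{-\omega(\Gamma_k-\Gamma_i)},\qquad0\le j<k .
\]
Start the process from $(j,\lo)$. By \eqref{e:shot} and \eqref{e:gaps}, the intensity produced by attack $k$ is at most $\beta+W_k^j$, up to and including the attack that causes the first reset. So there is no reset if $W_k^j<A-\beta$ for all $k>j$.

Choose $t\ge1$ and $d'$ with $d/(1-e^{-\omega t})<d'<A-\beta$. If $|I|=m$, then
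\[
\P(\Gamma_{\max I}-\Gamma_{\min I}\le t)\le\frac{t^{m-1}}{(m-1)!}\le\frac{(2t)^m}{m!}.
\]
Since $\Sigma(2t,d)<\infty$, the Borel--Cantelli lemma shows that, almost surely, only finitely many intervals satisfy both $J_I>d$ and $\Gamma_{\max I}-\Gamma_{\min I}\le t$.

Group the terms of $W^0_k$ according to the value of $\lfloor(\Gamma_k-\Gamma_i)/t\rfloor$. After finitely many initial indices are discarded, the jumps in each group sum to at most $d$. The contribution of the discarded indices tends to zero as $k\to\infty$. Hence
\[
\limsup_{k\to\infty}W_k^0\le\frac d{1-e^{-\omega t}}<d'\qquad\text{almost surely.}
\]
As $W_k^j\le W_k^0$, the event $G=\{W_k^j\le d'\text{ for all }k>j\}$ has positive probability for some $j\ge1$. Thus $\P^{(j,\lo)}(T_A=\infty)>0$, and $Y$ is not Harris recurrent.

Suppose in addition that $\P(J_k<A-\beta)>0$ for all $k$, and consider
\[
G'=\big\{W_k^0<A-\beta\text{ for all }k\le j,\quad W_j^0e^{-\omega U_{j+1}}<A-\beta-d'\big\}.
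\]
This event has positive probability, since it occurs when $J_1,\dots,J_j<A-\beta$ and $U_2,\dots,U_{j+1}$ are large enough. It is independent of $G$, which depends only on the $J_i$ with $i>j$ and the $U_i$ with $i>j+1$. For $k>j$ we have $W_k^0\le W_j^0e^{-\omega U_{j+1}}+W_k^j$. So on $G\cap G'$ we have $W_k^0<A-\beta$ for all $k$, and $\P^o(T_A=\infty)>0$.\qed

\end{document}
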